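# Positive and Negative Involvement Force Nearly Linear Reward Growth in Post-Training from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Holliday, Lesnikowski, and Maura-Rivero showed that Direct Preference Optimization (DPO), regarded as a reference-dependent probabilistic voting rule, violates positive and negative involvement. A new annotator can hurt a completion by ranking it first, or help it by ranking it last. Their Borda-based alternative satisfies both axioms, but its rewards grow linearly with the number $n$ of annotators and eventually overwhelm the reference distribution. We determine how far this growth can be reduced by any rule that tilts the reference by a function of pairwise comparison counts. First, with $m\ge5$ completions, every such rule that satisfies both axioms either ignores the data or has rewards that grow polynomially in $n$, even when a ten-annotator dataset is merely duplicated. Hence no choice of pairwise loss at a fixed regularization strength repairs DPO. The threshold of five is sharp. Second, the optimal growth exponent is $1-\Theta(1/m)$. We prove a lower bound of order $n^{1-C/m}$ and give a monotone, commutative rule that satisfies both axioms with rewards of order $n^{1-1/(m-1)}$. The lower bounds assume no continuity, neutrality, or monotonicity.

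## 1 Introduction

Many post-training methods have the same idealized form. They extract a reward for each completion from pairwise human comparisons and multiply a reference distribution by the exponential of that reward. DPO (Rafailov et al. 2023), IPO (Azar et al. 2024), and their variants with other losses (Tang et al. 2024) are examples. These methods keep the trained policy anchored to the reference: as more annotators report the same mix of opinions, the rewards stay bounded.

Holliday, Lesnikowski, and Maura-Rivero (2026), henceforth HLM, study such methods as *reference-dependent probabilistic voting rules*. They prove that DPO and Nash Learning from Human Feedback each violate *positive involvement* and *negative involvement*. They also show that a proportional Borda rule satisfies both axioms, along with monotonicity and commutativity, and they give a training loss that implements it. That rule gives up the anchor, since doubling the data doubles its rewards. One might hope that a better loss or a better estimator would provide both the axioms and the anchor.

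We show that none does. With at least five completions, the two involvement axioms force the rewards of every nontrivial pairwise method to grow polynomially with the number of annotators. The exponent tends to 1 as the number $m$ of completions grows. The linear growth of HLM's rule can be reduced by a factor of $n^{1/(m-1)}$, and by no more than $n^{O(1/m)}$.

The closest earlier results are HLM's counterexamples, which concern two particular rules. Impossibility theorems for participation and involvement in voting theory (Moulin 1988; Pérez 2001; Holliday 2024, 2026) rely on Condorcet-type requirements, whereas ours ask only that the rule not be constant. Noothigattu et al. (2020), Ge et al. (2024), and Hollender and Kraiczy (2026) test likelihood-based and loss-based reward learning against other axioms, such as Pareto optimality and pairwise majority consistency. Here the reward may be any function of the comparison counts. Our conclusion is closer in spirit to Smith (1973) and Young (1975), who derive additive scores from a variable-population axiom, although our axioms constrain only the two ends of a single new ballot.

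The proofs are collected in the Appendix.

## 2 Formal framework

Fix a set $X$ of $m\ge2$ *candidates* (completions). Unless we say otherwise, a *profile* $\mathbf R$ assigns a linear order of $X$, called a *ballot*, to each of finitely many *voters* (annotators). Let $c_{x,y}(\mathbf R)$ be the number of voters who rank $x$ above $y$, and let $M_{x,y}=c_{x,y}-c_{y,x}$ be the *margin*. We write $k\mathbf R$ for a profile made of $k$ copies of $\mathbf R$.

A profile is *contested* if $c_{x,y}>0$ for all $x\neq y$. Contested profiles lie in the domain of DPO and remain contested when voters are added. All our rules are defined at least on these profiles, and our lower bounds use no others.

Following HLM, a *rule* $F$ maps a profile $\mathbf R$ and a full-support reference lottery $\rho$ on $X$ to a lottery $F(\mathbf R,\rho)$. It is *pairwise* if it depends on $\mathbf R$ only through the counts $c_{x,y}(\mathbf R)$. It is *homogeneous* if $F(k\mathbf R,\rho)=F(\mathbf R,\rho)$ for all $k\ge1$. It is *trivial* if $F(\mathbf R,\cdot)$ is the same for all contested $\mathbf R$.

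### 2.1 Reward rules

**Definition 2.1.** $F$ is a *reward rule* if there are vectors $r(\mathbf R)\in\mathbb R^X$, independent of $\rho$, such that
$$F(\mathbf R,\rho)(x)=\frac{\rho(x)e^{r_x(\mathbf R)}}{\sum_{z\in X}\rho(z)e^{r_z(\mathbf R)}}.$$
Any regularization parameter is absorbed into $r$. Rewards matter only up to an additive constant, so we measure them by their *spread* $\|r\|:=\max_xr_x-\min_xr_x$.

**Example 2.2.** Let $\ell$ be a loss for which $\sum_{x\ne y}c_{x,y}(\mathbf R)\,\ell(r_x-r_y)$ has a unique minimizer $r$, up to an additive constant, on each contested profile. Training a policy $\pi$ on this loss with $r_x=\log(\pi(x)/\rho(x))$ gives a homogeneous pairwise reward rule. DPO is the case $\ell(t)=\log(1+e^{-\beta t})$, and IPO uses a quadratic $\ell$.

**Example 2.3.** HLM's proportional Borda rule $\mathrm{PB}_\eta$ has $r_x=\eta B_x$, where $\eta>0$ is fixed and $B_x=\sum_{y\neq x}c_{x,y}$. It is pairwise but not homogeneous. It extends to ties and incomplete ballots by giving each candidate half a point for every comparison that a voter leaves undecided.

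**Remark 2.4.** As HLM observe, rules of this form are instances of Field's (1978) update rule, so their updates commute. Conversely, suppose that $F(\mathbf R,\cdot)$ is continuous, preserves full support, and commutes with every DPO update. Then it has the form in Definition 2.1. Indeed, every positive rational vector $u$ is the Bradley–Terry fit of a profile whose ballots occur with the corresponding Plackett–Luce frequencies. DPO therefore maps the uniform lottery $\rho_0$ to a dense set of lotteries $\rho\propto u^{1/\beta}$. For these, commutation gives $F(\mathbf R,\rho)\propto\rho\cdot F(\mathbf R,\rho_0)$, and continuity extends this to all $\rho$.

### 2.2 Involvement and reward growth

**Definition 2.5** (HLM, after Saari 1995)**.** $F$ satisfies *positive involvement* if, for every $\rho$, adding a voter who ranks $x$ uniquely first never lowers the probability of $x$. It satisfies *negative involvement* if, for every $\rho$, adding a voter who ranks $x$ uniquely last never raises the probability of $x$.

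**Lemma 2.6.** A reward rule satisfies positive (resp. negative) involvement if and only if, whenever a voter who ranks $x$ uniquely first (resp. last) is added, the change in the reward vector attains its maximum (resp. minimum) at $x$.

Large rewards on nearly unanimous data would be no surprise, and DPO has them too. We therefore measure growth only on duplicates of small contested datasets.

**Definition 2.7.** The *growth function* of a pairwise reward rule $F$ is
$$s_F(k):=\max\{\|r(k\mathbf Q)\| : \mathbf Q\text{ is a contested profile with ten voters}\}.$$

In $k\mathbf Q$, every candidate wins at least a tenth of its comparisons with every rival. Yet for the maximizing $\mathbf Q$, some candidate receives probability at most $e^{-s_F(k)}/\min_x\rho(x)$.

We write $s_F(k)=\Omega(k^\alpha)$ if $s_F(k)\ge\kappa k^\alpha$ for all sufficiently large $k$, where $\kappa>0$ may depend on $F$.

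## 3 Axiomatic analysis

### 3.1 Lower bounds

**Theorem 3.1.** For every $m\ge5$ there is an $\alpha>0$ such that every nontrivial pairwise reward rule on $m$ candidates that satisfies positive and negative involvement has $s_F(k)=\Omega(k^\alpha)$.

The growth function of a homogeneous rule is constant, which gives the following.

**Corollary 3.2.** For $m\geq5$, every homogeneous pairwise reward rule that satisfies positive and negative involvement is trivial.

For the rules of Example 2.2, reversing all ballots negates the rewards, so the two axioms are equivalent by Lemma 2.6. Thus, for $m\ge5$, every nontrivial rule in that family violates *both* axioms, whatever the loss.

With many candidates, the growth must be almost as fast as that of $\mathrm{PB}_\eta$.

**Theorem 3.3.** There is an absolute constant $C$ such that, for every $m>C$, Theorem 3.1 holds with $\alpha=1-C/m$.

**Remark 3.4.** Here is where the $1/m$ comes from. A voter who puts $x$ and $y$ in the first two places must move $r_x-r_y$ in the direction of that one comparison, however the voter ranks the other candidates. So the sensitivity $w_{xy}$ of $r_x-r_y$ to the margin $M_{x,y}$ bounds its sensitivity to all the comparisons among the others. Let $\mu$ be the average sensitivity of a candidate's reward to its margins against the whole field. A pairwise rule divides this sensitivity among $m-1$ comparisons, and the average of $w_{xy}$ is only $2\mu/m$. We use this to show that doubling the data multiplies a suitable average of $\mu$ by at least $1-O(1/m)$. After $\log_2n$ doublings, a single voter still moves the rewards by $n^{-O(1/m)}$.

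### 3.2 Upper bounds

The order $1/m$ in Theorem 3.3 is best possible. Given $\eta>0$, let the *tempered Borda rule* $\mathrm{TB}_\eta$ apply $\mathrm{PB}_{\eta_n}$ to profiles with $n$ voters, where
$$\eta_n:=\eta\prod_{j=1}^{n-1}\frac{(m-1)j}{(m-1)j+1}.$$

**Proposition 3.5.** On all profiles, including those with ties and incomplete ballots, $\mathrm{TB}_\eta$ satisfies positive and negative involvement, as well as HLM's monotonicity and commutativity axioms. For fixed $m$, its rewards on profiles with $n$ voters have spread $O(n^{1-1/(m-1)})$.

The rule can be trained with HLM's Borda-IPO loss by substituting $\eta_n$ for $\eta$. The threshold of five candidates is also best possible.

**Proposition 3.6.** For $m\in\{2,3,4\}$, there is a nontrivial homogeneous pairwise reward rule with bounded rewards that satisfies positive and negative involvement.

Let $\alpha_m$ be the infimum of all $\alpha\ge0$ such that some nontrivial pairwise reward rule satisfying both axioms has $s_F(k)=O(k^\alpha)$. Together, our results say that
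$$\alpha_m=0\iff m\le4,\qquad\text{and}\qquad 1-\frac Cm\ \le\ \alpha_m\ \le\ 1-\frac1{m-1}.$$

### 3.3 The role of the hypotheses

Dropping either axiom, the restriction to pairwise data, or the reward form removes the obstruction.

**Example 3.7** (one axiom)**.** On contested profiles, let $r_x=-\log\min_{y\ne x}c_{y,x}$. A new voter who ranks $x$ first leaves $r_x$ unchanged and weakly lowers the other rewards, so this homogeneous rule satisfies positive involvement. Dually, $r_x=\log\min_{y\neq x}c_{x,y}$ satisfies negative involvement (cf. the rule of Kim et al. 2025).

**Example 3.8** (more than pairwise data)**.** Let $r_x=\log(1+T_x)$, where $T_x$ is the number of voters who rank $x$ first. A new voter raises the reward of their favorite and changes no other reward. So both axioms hold, with logarithmic growth.

**Example 3.9** (no rewards)**.** Draw two candidates independently from $\rho$ and let a random voter choose between them. With $n$ voters, this gives
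$$F(\mathbf R,\rho)(x)=\rho(x)\Big(1+\sum_y\rho(y)M_{x,y}/n\Big).$$
This rule is pairwise and homogeneous. It satisfies both axioms, since a voter who ranks $x$ first (resp. last) weakly raises (resp. lowers) each $M_{x,y}/n$.

**Table 1.** The rules for $m\ge5$. The entries X in the involvement columns follow from Corollary 3.2 and the observation after it.

| Rule | Reward rule | Pairwise | Positive inv. | Negative inv. | Growth |
|---|---|---|---|---|---|
| $\mathrm{PB}_\eta$ | ✓ | ✓ | ✓ | ✓ | $\Theta(k)$ |
| $\mathrm{TB}_\eta$ | ✓ | ✓ | ✓ | ✓ | $\Theta(k^{1-1/(m-1)})$ |
| DPO, IPO | ✓ | ✓ | X | X | homogeneous |
| Example 3.7, first rule | ✓ | ✓ | ✓ | X | homogeneous |
| Example 3.7, second rule | ✓ | ✓ | X | ✓ | homogeneous |
| Example 3.8 | ✓ | X | ✓ | ✓ | $\Theta(\log k)$ |
| Example 3.9 | X | ✓ | ✓ | ✓ | homogeneous |

## 4 Conclusion

With five or more candidates, the kind of failure that HLM found in DPO occurs in every nontrivial method that learns rewards from pairwise counts and stays anchored to its reference as data accumulate. A designer who wants both involvement axioms must let the anchor fade, use more than pairwise counts, or give up reference-independent rewards.

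Like HLM's theorems, ours concern idealized rules without function approximation, and the axioms quantify over all references. They do not say how often violations occur in practice. Our constant $C$ is large, and the exponent in Theorem 3.1 comes from a compactness argument and is not explicit. The value of $\alpha_5$ and the limiting behavior of $m(1-\alpha_m)$ remain open.

## A Appendix

### A.1 Proofs for the framework and the upper bounds

*Proof of Lemma 2.6.* Let $\mathbf R^+$ be the enlarged profile, let $\delta=r(\mathbf R^+)-r(\mathbf R)$, and let $\pi=F(\mathbf R,\rho)$. Then
$$\frac{F(\mathbf R^+,\rho)(x)}{\pi(x)}=\frac{e^{\delta_x}}{\sum_y\pi(y)e^{\delta_y}}.$$
As $\rho$ varies, $\pi$ ranges over all full-support lotteries. So the ratio is always at least 1 iff $\delta_x=\max_y\delta_y$, and always at most 1 iff $\delta_x=\min_y\delta_y$. ∎

*Proof of Proposition 3.5.* Monotonicity compares profiles with the same voters, so it is inherited from $\mathrm{PB}_{\eta_n}$, which HLM prove monotone for every positive parameter. Every reward rule is commutative.

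For involvement, take a profile with $n$ voters and let $\Delta=B_x-B_y\le(m-1)n$. A new voter who ranks $x$ uniquely first or $y$ uniquely last raises $\Delta$ by at least 1. By Lemma 2.6, it suffices that $\eta_{n+1}(\Delta+1)\ge\eta_n\Delta$. By the definition of $\eta_n$, this is equivalent to $\Delta\le(m-1)n$.

Finally, $\log\eta_n=-\frac{\log n}{m-1}+O(1)$, and the spread is at most $\eta_n(m-1)n$. ∎

*Proof of Proposition 3.6.* In each case we check the condition of Lemma 2.6. For $m=2$, it clearly holds for $r_x=\operatorname{sgn}M_{x,y}$.

For $m=3$, with $y,z$ the two candidates other than $x$, take
$$r_x=\operatorname{sgn}(M_{x,y}+M_{y,z})+\operatorname{sgn}(M_{x,z}+M_{z,y}).$$
The quantity $M_{x,y}+M_{y,z}$ is raised by the ballot $xyz$, lowered by $zyx$, and unchanged by the other four ballots. So adding $xyz$ weakly raises $r_x$, fixes $r_y$, and weakly lowers $r_z$.

For $m=4$, let $b_x=\sum_yM_{x,y}$ and take $r_x=\sum_{y\ne x}\operatorname{sgn}(b_x+b_y)$. Adding the ballot $xyzu$ changes $(b_x,b_y,b_z,b_u)$ by $(3,1,-1,-3)$. It raises $\operatorname{sgn}(b_x+b_y)$ by some $s\ge0$, raises $\operatorname{sgn}(b_x+b_z)$ by some $t\ge0$, and fixes $\operatorname{sgn}(b_x+b_u)$. Since the four $b$'s sum to zero, the rewards change by $(s+t,\ s-t,\ t-s,\ -s-t)$. This is largest at $x$ and smallest at $u$.

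All three rules are bounded and homogeneous. They are nontrivial because the spread is zero on a ballot together with its reverse, and positive once a second copy of the ballot is added. ∎

### A.2 Profiles as vectors

From now on, $m\ge5$, and rewards are normalized to sum to zero, so that $\|\cdot\|$ is a norm.

Let $V$ be the space of pairs $p=(n,M)$, where $n=n(p)$ is real and $M$ is a skew-symmetric matrix on $X$. We identify a profile, and in particular a ballot, with its number of voters and its margin matrix. Let $\Lambda$, $G$, and $\mathcal K$ be the sets of combinations of ballots with nonnegative integer, integer, and nonnegative real coefficients, respectively. Put $c_{x,y}(p)=(n+M_{x,y})/2$, which is an integer on $G$.

Let $Z=(1,0)$. Let $E_{xy}\in V$ have $M_{x,y}=1=-M_{y,x}$ and all other coordinates zero, and let $H_x=\sum_{y\ne x}E_{xy}$. Moving $x$ from just below $y$ to just above $y$ adds $2E_{xy}$ to a ballot. Comparing coordinates shows that for every ballot $\sigma$ and every $p\in G$,
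$$p=n(p)\,\sigma+\sum_{(x,y):\ \sigma\text{ ranks }y\text{ above }x}c_{x,y}(p)\cdot2E_{xy}.\tag{1}$$

Call a map $f$ from $\Lambda$ to reward vectors *admissible* if, for all $p\in\Lambda$ and all ballots $\sigma$, the vector $f(p+\sigma)-f(p)$ is largest at the first candidate of $\sigma$ and smallest at the last. Write $D_{xy}=f_x-f_y$. If $q$ is a sum of ballots that each have $x$ first and $y$ last, then
$$\|f(p+q)-f(p)\|=D_{xy}(p+q)-D_{xy}(p).\tag{2}$$

Say that a ballot *favors* $(x,y)$ if it has $x$ first or $y$ last. Adding such a ballot weakly raises $D_{xy}$. Write $p\preceq_{xy}p'$ if $p+q=p'+q'$, where $q$ is a sum of ballots favoring $(x,y)$ and $q'$ is a sum of ballots favoring $(y,x)$. This relation is transitive and is preserved by sums. For $p,p'\in\Lambda$, it implies
$$D_{xy}(p)\le D_{xy}(p+q)=D_{xy}(p'+q')\le D_{xy}(p').\tag{3}$$

We use two families of small profiles.

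- The vector $e_{xy}=4Z+2H_x-2H_y$ has four voters. Two put $x$ first and order the rest in opposite ways. The other two put $y$ last and order the rest in opposite ways.
- The vector $a_{uv}$ has two voters. Both put $u$ first and $v$ last, and they order the rest in opposite ways.

Neither vector depends on the orders chosen. In particular, any given ballot favoring $(x,y)$ can serve as one of the four ballots of $e_{xy}$, and similarly for $a_{uv}$. Define
$$\omega_f(k):=\sum_{x\ne y}D_{xy}(ke_{xy})=\sum_{x\ne y}\big[D_{xy}(ke_{xy})-D_{xy}(0)\big],$$
where the sums are over ordered pairs. Each bracket is nonnegative and nondecreasing in $k$. The next lemma shows that $\omega_f$ controls all of $f$.

**Lemma A.1.** The ballots favoring $(x,y)$ generate the group $\{p\in G:c_{y,x}(p)=0\}$. Moreover, there is an integer $J=J(m)\geq 1$ such that $p\preceq_{xy}Jn(p)e_{xy}$ for all $p\in\Lambda$ and $x\ne y$. Hence every admissible $f$ satisfies
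$$\|f(p)-f(0)\|\le\omega_f(Jn(p)).$$

*Proof.* Ballots favoring $(x,y)$ have $c_{y,x}=0$. If $\{u,v\}\ne\{x,y\}$, then $\{u,v\}$ omits $x$ or omits $y$, so $2E_{uv}$ is a difference of two such ballots. Applying (1) to a ballot with $x$ first gives the first claim.

Let $\sigma$ be any ballot, and let $\sigma'$ have $y$ first. Then $\sigma\preceq_{xy}\sigma-c_{y,x}(\sigma)\sigma'$. By the first claim, the right side is a finite sum of terms $\pm\tau$ with $\tau$ favoring $(x,y)$. Each term satisfies $\pm\tau\preceq_{xy}e_{xy}$, and also $0\preceq_{xy}e_{xy}$. So $\sigma\preceq_{xy}Je_{xy}$ for a single $J$ and all $\sigma,x,y$. Summing over the ballots of $p$ gives the second claim. By (3), $D_{xy}(p)-D_{xy}(0)\le\omega_f(Jn(p))$ for all $x\ne y$, which is the third. ∎

In turn, $\omega_f$ is controlled by contested profiles. Let $\mathcal Q$ be the set of six-voter vectors $e_{xy}+a_{uv}$ with $x,y,u,v$ distinct. They are contested, because $e_{xy}$ is unanimous only on the pair $\{x,y\}$, and $a_{uv}$ splits that pair.

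**Lemma A.2.**

1. Every admissible $f$ satisfies $\omega_f(k)\le3m^2\max_{q\in\mathcal Q}\|f(kq)\|$.
2. For $q\in\mathcal Q$ and $p\in G$, we have $kq-p\in\Lambda$ for all sufficiently large $k$.

*Proof.* For part 1, fix distinct $x,y,u,v$. Let $p=ke_{xy}$, $p^+=p+ka_{uv}$, and $p^-=p+ka_{vu}$. By (2) and (3),
$$\|f(p^+)-f(p)\|=D_{uv}(p^+)-D_{uv}(p)\le D_{uv}(p^+)-D_{uv}(p^-).$$
Thus $D_{xy}(p)\le\|f(p)\|\le2\|f(p^+)\|+\|f(p^-)\|$. Now sum over $(x,y)$.

For part 2, let $q=e_{xy}+a_{uv}$. Consider the ballots that favor $(x,y)$, together with those that have $u$ first and $v$ last. Some ballot of the second kind has $c_{y,x}=1$, so these ballots generate $G$ by Lemma A.1. Each such ballot $\sigma$ satisfies $q\pm\sigma\in\Lambda$. If $p$ is a sum of $j$ terms $\pm\sigma$, then every $k\ge j$ works. ∎

We can now reduce both theorems to a statement about $\omega_f$.

**Lemma A.3.** Suppose that $\omega_f(k)=\Omega(k^\alpha)$ for every nonconstant admissible $f$. Then $s_F(k)=\Omega(k^\alpha)$ for every nontrivial pairwise reward rule $F$ that satisfies both involvement axioms.

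*Proof.* Regard $r$ as a function on the contested vectors in $\Lambda$. By nontriviality, there are contested $p^*,p^{**}$ with $r(p^*)\ne r(p^{**})$. At least one of these values differs from $r(p^*+p^{**})$, say the first. Then $f(p):=r(p^*+p)$ is nonconstant, and it is admissible by Lemma 2.6.

Let $q\in\mathcal Q$ and $k\ge Jn(p^*)$. By Lemma A.1, $p^*+kq\preceq_{xy}k(e_{xy}+q)$ for all $x\neq y$. Both sides are contested, so the chain (3) applies to $r$. Since $e_{xy}+q$ is a contested ten-voter profile, we obtain $D_{xy}(kq)\le s_F(k)$. Thus $\|f(kq)\|\le s_F(k)$, and Lemma A.2 gives $\omega_f(k)\le3m^2s_F(k)$. ∎

### A.3 Proof of Theorem 3.1

We first rule out bounded rewards. We then pass from this Liouville-type statement to a growth rate by rescaling and compactness, a device familiar from elliptic regularity (see, e.g., Simon 1997).

**Proposition A.4.** Every bounded admissible $f$ is constant.

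*Proof.* We use the following observation repeatedly. If a function on $\Lambda$ is unchanged by adding any ballot from a set $A$, then it agrees at any $p,p'\in\Lambda$ whose difference lies in the group $\langle A\rangle$ generated by $A$. This holds because $p+q=p'+q'$ for some sums $q,q'$ of ballots in $A$.

Fix $x\ne y$, and call the other candidates *middle*. There are at least three of them. Let $A_0$ be the set of ballots with $x$ first and $y$ last, and let $q_0$ be their sum.

*Step 1: a limiting rule.* For each $u\ne x$, the sequence $D_{xu}(p+kq_0)$ is bounded and nondecreasing. So $h(p):=\lim_kf(p+kq_0)$ exists, and $h$ is bounded and admissible. For $\sigma\in A_0$,
$$D_{xu}(p+kq_0)\le D_{xu}(p+\sigma+kq_0)\le D_{xu}(p+(k+1)q_0).$$
Hence $h$ is unchanged by ballots in $A_0$. Note that $2E_{uv}\in\langle A_0\rangle$ for all distinct middle $u,v$.

*Step 2: differences between middle candidates.* For middle $u$, let $\zeta_u=(c_{u,x},c_{y,u})$, an additive map from $G$ to $\mathbb Z^2$. We claim that for distinct middle $u,v$, the difference $h_u-h_v$ is a function of $\zeta_u-\zeta_v$.

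Let $A_1$ be the set of ballots in which $u$ and $v$ occupy the first two or the last two places. Take $\sigma,\sigma'\in A_1$ with $\sigma-\sigma'=2E_{uv}$. Adding $\sigma$ weakly raises $h_u-h_v$, and adding $\sigma'$ weakly lowers it. But $h(p+\sigma)=h(p+\sigma')$ by Step 1. So $h_u-h_v$ is unchanged by all ballots in $A_0\cup A_1$.

It remains to show that $\langle A_0\cup A_1\rangle$ contains every $d\in G$ with $\zeta_u(d)=\zeta_v(d)$. The ballots in $A_1$ have $\zeta_u=\zeta_v=(1,0)$ or $\zeta_u=\zeta_v=(0,1)$. By subtracting multiples of them, we may assume that $\zeta_u(d)=\zeta_v(d)=0$. Expand $d$ by (1) with $\sigma\in A_0$. The four pairs that join $\{u,v\}$ to $\{x,y\}$ have coefficient zero. Every other pair $\{s,t\}$ either consists of middle candidates or is disjoint from $\{u,v\}$. In the first case $2E_{st}\in\langle A_0\rangle$, and in the second $2E_{st}\in\langle A_1\rangle$. This proves the claim, and we write $h_u-h_v=\Phi_{uv}(\zeta_u-\zeta_v)$.

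*Step 3: $h$ is constant.* A ballot $ux\cdots y$ raises only the first coordinate of $\zeta_u$, and a ballot $x\cdots yu$ raises only the second. Neither changes $\zeta_v$ for any other middle $v$. So for distinct middle $u,v,z$, the pair $(\zeta_u-\zeta_v,\ \zeta_v-\zeta_z)$ takes every value in $\mathbb Z^2\times\mathbb Z^2$ on $\Lambda$. Therefore
$$\Phi_{uv}(i)+\Phi_{vz}(j)=\Phi_{uz}(i+j)\qquad\text{for all }i,j\in\mathbb Z^2.$$
Comparing this with its instances at $(i,0)$, $(0,j)$, and $(0,0)$ shows that $\Phi_{uz}-\Phi_{uz}(0)$ is additive. It is also bounded, so it vanishes.

Thus $h_u-h_z$ is constant for all middle $u,z$. By (2), $h$ is unchanged by every ballot whose first and last candidates are both middle. If $\{s,t\}$ meets $\{x,y\}$, then at least two middle candidates lie outside $\{s,t\}$, so $2E_{st}$ is a difference of two such ballots. By (1), these ballots and $A_0$ generate $G$. So $h$ is constant.

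*Step 4: $f$ is constant.* Let $\bar D_{uv}=\sup_\Lambda D_{uv}$. Adding $q_0$ weakly raises every $D_{xu}$ and every $D_{uy}$, and the limit $h$ is the same from every starting point. Hence $\bar D_{xu}=h_x-h_u$ for $u\ne x$, and $\bar D_{uy}=h_u-h_y$ for $u\ne y$. It follows that
$$\bar D_{xu}+\bar D_{uy}=\bar D_{xy}.$$
As $x$ and $y$ were arbitrary, this holds for all distinct $x,u,y$. Adding the same identity with $x$ and $u$ exchanged gives $\bar D_{xu}+\bar D_{ux}=0$. That is, $\sup D_{xu}=\inf D_{xu}$. ∎

*Proof of Theorem 3.1.* We claim that there is an integer $K\ge2$ such that $\omega_f(K)\ge2\omega_f(1)$ for every admissible $f$. Suppose not. Then for each $K\geq 2$ there is an admissible $f_K$ which, after translation and scaling, has $f_K(0)=0$, $\omega_{f_K}(1)=1$, and $\omega_{f_K}(K)<2$. By Lemma A.1, $\|f_K(p)\|\le2$ once $K\ge Jn(p)$. Since $\Lambda$ is countable, a subsequence converges pointwise. Its limit $f$ is bounded and admissible and has $\omega_f(1)=1$. This contradicts Proposition A.4.

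If $f$ is admissible, then so is $p\mapsto f(kp)$. The claim therefore gives $\omega_f(Kk)\ge2\omega_f(k)$ for all $k$. If $f$ is nonconstant, then $\omega_f(k_0)>0$ for some $k_0$ by Lemma A.1. Since $\omega_f$ is nondecreasing, $\omega_f(k)=\Omega(k^\alpha)$ with $\alpha=\log2/\log K$. Now apply Lemma A.3. ∎

### A.4 Proof of Theorem 3.3

Fix a nonconstant admissible $f$. We first replace $f$ by a smooth function (Lemma A.5). We then show that, at every point, most reward differences respond at nearly the same rate $\mu$ (Lemma A.6). Finally, we double the data in ten stages and track an average of $\mu$ (Proposition A.8).

Write $\partial_d$ for the directional derivative along $d\in V$. The smoothing uses a box spline whose directions are the ballots (see de Boor et al. 1993), which turns differences along ballots into derivatives exactly.

**Lemma A.5.** There is a smooth map $g$ from $V$ to reward vectors such that:

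1. at every $p\in\mathcal K$ and for every ballot $\sigma$, the vector $\partial_\sigma g(p)$ is largest at the first candidate of $\sigma$ and smallest at the last;
2. $g$ is not constant on $\mathcal K$;
3. $\Gamma(n):=\sup\{\|g(p)\|:p\in\mathcal K,\ n(p)\le n\}$ is $O(1+\omega_f(2Jn))$ as the integer $n$ tends to infinity.

*Proof.* Let $\varphi_0\ge0$ be a smooth, compactly supported function on $V$ with $\varphi_0(0)>0$. Take independent variables $U_\sigma$, one for each ballot, uniform on $[0,1]$. Put $\varphi(p)=\mathbb E\,\varphi_0(p-\sum_\sigma U_\sigma\sigma)$, and define $\varphi_\sigma$ in the same way with the term for $\sigma$ omitted. Then $\varphi_\sigma(0)>0$ and $\partial_\sigma\varphi(p)=\varphi_\sigma(p)-\varphi_\sigma(p-\sigma)$.

Extend $f$ by zero to $G\setminus\Lambda$. For a $p^\circ\in\Lambda$ to be chosen, let
$$g(p)=\sum_{q\in G}f(p^\circ+q)\,\varphi(p-q).$$
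The sum is locally finite, and shifting the index gives
$$\partial_\sigma g(p)=\sum_{q\in G}\big[f(p^\circ+q)-f(p^\circ+q-\sigma)\big]\varphi_\sigma(p-q).\tag{4}$$

For $p\in\mathcal K$, all points $q$ and $q-\sigma$ that contribute to these sums lie within a fixed distance of $\mathcal K$. By rounding coefficients, they also lie within a fixed distance of $\Lambda$. So each is an element of $\Lambda$ plus one of finitely many elements of $G$. Take $p^\circ$ to be a large enough multiple of the sum of all ballots that adding it moves all these points into $\Lambda$.

Each contributing bracket in (4) is now largest at the first candidate of $\sigma$ and smallest at the last, which gives part 1. Part 3 follows from Lemma A.1, because $\sum_q\varphi(p-q)$ is bounded and $n(p^\circ+q)\le n(p)+O(1)$ for contributing $q$.

For part 2, suppose that $f$ were constant on $p^\circ+\Lambda$. By the two parts of Lemma A.2, $\omega_f$ would be bounded. Then $f$ would be bounded by Lemma A.1, contrary to Proposition A.4. So $f(p^\circ+q)\ne f(p^\circ+q-\sigma)$ for some ballot $\sigma$ and some $q\in\sigma+\Lambda$. Let $x$ and $y$ be the first and last candidates of $\sigma$. By (2) and (4), $\partial_\sigma(g_x-g_y)(q)$ is a sum of nonnegative terms, one of which is positive. ∎

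From now on, $D_{xy}=g_x-g_y$. Define the following continuous functions on $\mathcal K$:
$$w_{xy}=\partial_{E_{xy}}D_{xy}=w_{yx},\qquad\mu_{xy}=\partial_{H_x}D_{xy},\qquad\mu=\frac1{m(m-1)}\sum_{x\ne y}\mu_{xy}.$$

For disjoint $S,T\subseteq X$, let $\operatorname{cut}(S,T)=\sum_{u\in S,v\in T}E_{uv}$. This equals $(\sigma-\sigma')/2$ for two ballots that differ by exchanging adjacent blocks $S$ and $T$. Averaging $\sigma$ with the reverse of $\sigma'$ shows that $Z+\operatorname{cut}(S,T)\in\mathcal K$.

**Lemma A.6.** At every point of $\mathcal K$ and for all distinct $x,y,z$:

1. $|\partial_dD_{xy}|\le w_{xy}$ if $d=Z$, if $d=H_x+H_y$, or if $d=\operatorname{cut}(S,T)$ with $x,y\notin S\cup T$;
2. $|\partial_{H_z}D_{xy}|\le2(w_{xy}+w_{xz}+w_{yz})$;
3. $\sum_{u\ne v}\big(w_{uv}+|\mu_{uv}-\mu|\big)\le62\,m\mu$.

In particular, $w_{xy}\ge0$ and $\mu\ge0$.

*Proof.* For an order $\tau$ of $X\setminus\{x,y\}$, let $[xy]\tau$ be the average of the ballots $xy\tau$ and $yx\tau$. Define $\tau[xy]$ similarly. If $d$ is either average, then $d+E_{xy}$ is a ballot favoring $(x,y)$, and $d-E_{xy}$ is a ballot favoring $(y,x)$. Hence
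$$|\partial_dD_{xy}|\le w_{xy}.\tag{5}$$
Part 1 follows, since for suitable $\tau,\tau'$,
$$Z=\frac{[xy]\tau+\tau^{\rm rev}[xy]}2,\qquad H_x+H_y=\frac{[xy]\tau-\tau[xy]}2,\qquad\operatorname{cut}(S,T)=\frac{[xy]\tau-[xy]\tau'}2.$$

For part 2, note that the derivative of $D_{xy}$ along a ballot $yxz\cdots$ is at least $-2w_{xy}$ by (5). Its derivative along $yzx\cdots$ is at most 0. Subtracting gives $\partial_{E_{xz}}D_{xy}\ge-w_{xy}$. Using this inequality with $x$ and $z$ exchanged, together with $D_{xy}=D_{xz}+D_{zy}$, we also get
$$\partial_{E_{xz}}D_{xy}=w_{xz}-\partial_{E_{zx}}D_{zy}\le w_{xz}+w_{yz}.$$
So $\partial_{E_{xz}}D_{xy}$ lies in $[-w_{xy},\,w_{xz}+w_{yz}]$, and by symmetry so does $\partial_{E_{yz}}D_{yx}$. Part 2 now follows from part 1 and the identity
$$\partial_{H_z}D_{xy}=\partial_{E_{yz}}D_{yx}-\partial_{E_{xz}}D_{xy}+\partial_{\operatorname{cut}(\{z\},X\setminus\{x,y,z\})}D_{xy}.$$

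For part 3, let $\bar w$ be the average of $w_{xy}$ over pairs of distinct candidates. Since $\sum_yD_{xy}=mg_x$,
$$\sum_{x\ne y}\mu_{xy}=m\sum_x\partial_{H_x}g_x=m\sum_{x\ne y}\partial_{E_{xy}}g_x=\frac m2\sum_{x\ne y}w_{xy}.$$
Thus $\bar w=2\mu/m$. Parts 1 and 2 give
$$|\mu_{xy}-\mu_{yx}|\le w_{xy},\qquad|\mu_{xy}-\mu_{xz}|\le2(w_{xy}+w_{xz}+w_{yz}).$$
Let $(x,y)$ and $(u,v)$ be independent, uniformly random ordered pairs of distinct candidates, and set $w_{xx}=0$. If $u\ne x$, compare $\mu_{xy},\mu_{xu},\mu_{ux},\mu_{uv}$ in turn. If $u=x$, compare $\mu_{xy}$ and $\mu_{xv}$ directly. In both cases,
$$|\mu_{xy}-\mu_{uv}|\le5(w_{xy}+w_{xu}+w_{xv}+w_{yu}+w_{yv}+w_{uv}).$$
Each of the six terms has expectation at most $\bar w$. Therefore $\mathbb E|\mu_{xy}-\mu|\le\mathbb E|\mu_{xy}-\mu_{uv}|\le30\bar w$. The sum in part 3 is thus at most $31m^2\bar w=62m\mu$. ∎

For $b\in\mathbb R^X$, write $|b|=\max_x|b_x|$ and
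$$p_0(b)=2|b|Z+\sum_xb_xH_x.$$
The margins of $p_0(b)$ are $b_x-b_y$. It lies in $\mathcal K$ because it is the integral of $Z+\operatorname{cut}(\{x:b_x>s\},\{x:b_x\le s\})$ over $s\in[-|b|,|b|]$.

**Lemma A.7.** There is a $b$ with $\mu(p_0(b))>0$.

*Proof.* Suppose not. By Lemma A.6, the derivatives of $g$ along $Z$ and along every $H_z$ vanish at each $p_0(b)$. So $g\circ p_0$ is constant. Every nonnegative multiple of $e_{xy}$ has the form $p_0(b)$.

Now let $p\in\mathcal K$, and write it as a nonnegative real combination of ballots. Take the same combination of the relations $\sigma\preceq_{xy}Je_{xy}$. By part 1 of Lemma A.5, the argument of (3) gives
$$D_{xy}(p)\le D_{xy}(Jn(p)e_{xy})=D_{xy}(0)\qquad\text{for all }x\ne y.$$
Hence $g$ is constant on $\mathcal K$, contrary to part 2 of Lemma A.5. ∎

We now come to the main estimate. The idea is to pass from $p_0(b)$ to $p_0(2b)$ so that, at each stage, about a third of the candidates have none of their margins changed. Those candidates are used to measure $\mu$ during that stage.

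**Proposition A.8.** There is an absolute constant $C$ such that $\Gamma(n)=\Omega(n^{1-C/m})$ whenever $m>C$.

*Proof.* All constants in $O(\cdot)$ in this proof are absolute. We may assume $m\ge20$. Partition $X$ into sets $X_1,X_2,X_3$, each of size at least $m/4+1$.

*Step 1: a doubling path.* For $i,j\in\{1,2,3\}$, let
$$d^{ij}(b)=2|b|Z+\sum_{u\in X_i}\ \sum_{v\in X_j\setminus\{u\}}b_uE_{uv}.$$
The double sum is a nonnegative combination, of total weight $2|b|$, of cuts inside $X_i\cup X_j$. For $i=j$, use the threshold cuts as for $p_0$. For $i\ne j$, it is the integral over $s\in[0,|b|]$ of
$$\operatorname{cut}(\{u\in X_i:b_u>s\},X_j)+\operatorname{cut}(X_j,\{u\in X_i:b_u<-s\}).$$
In particular, $d^{ij}(b)\in\mathcal K$.

Define a path $p_t(b)$ for $t\in[0,10]$, starting at $p_0(b)$. On the first nine unit intervals, its velocities are $d^{11},d^{12},d^{13},d^{21},\dots,d^{33}$, in that order. This brings it to $20|b|Z+2\sum_xb_xH_x$. On the last interval, its velocity is $-16|b|Z$. Then
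$$p_{10}(b)=p_0(2b),\qquad p_t(b)\in\mathcal K,\qquad n(p_t(b))\le20|b|.$$

Fix one of the ten intervals. If its velocity is $d^{ij}$, let $Y=X_h$ for some $h\notin\{i,j\}$. On the last interval, let $Y=X_1$. Below, $w_{xy}$, $\mu_{xy}$, and $\mu$ are evaluated at $p_t(b)$. By part 1 of Lemma A.6, for distinct $x,y\in Y$,
$$\Big|\frac{\partial}{\partial t}D_{xy}(p_t(b))\Big|\le16|b|\,w_{xy}.\tag{6}$$

The three velocities $d^{h1},d^{h2},d^{h3}$ belonging to $Y=X_h$ come either all before this interval or all after it. So for $x\in Y$ and almost every $b$, we have $\partial p_t/\partial b_x=\lambda H_x+\nu Z$. Here $\lambda\in\{1,2\}$ depends only on the interval, and $|\nu|\le20$. Put
$$T_{xy}(t,b)=\frac{D_{xy}(p_t(b))}{\lambda(|Y|-1)}.$$
Then $(|Y|-1)\,\partial T_{xy}/\partial b_x$ differs from $\mu$ by at most $|\mu_{xy}-\mu|+20w_{xy}$. Let $(\theta_x)_{x\in Y}$ be any weights in $[0,8/m]$ that sum to 1. By part 3 of Lemma A.6,
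$$\Big|\sum_{x\ne y\in Y}\theta_x\frac{\partial T_{xy}}{\partial b_x}-\mu\Big|\le\frac8m\cdot\frac4m\cdot20\cdot62\,m\mu=O(1/m)\,\mu.\tag{7}$$

*Step 2: weights for averaging over $b$.* Define
$$N(b)=\max\Big\{1,\ |b|,\ \frac8m\sum_{x\in X}|b_x|\Big\},\qquad\theta_x(b)=\frac{N-|b_x|}{\sum_{y\in Y}(N-|b_y|)}\quad(x\in Y).$$
The denominator is at least $mN/4-mN/8=mN/8$. So $0\le\theta_x\le8/m$, and these weights may be used in (7).

Fix $\gamma\in(0,1)$ and $L\ge1$. Let $\chi$ equal 1 on $[0,L]$, decrease linearly to 0 on $[L,2L]$, and vanish afterwards. Put
$$P=N^{\gamma-m}\chi(N),\qquad P^*=N^{\gamma-m}\,\mathbf 1[L\le N\le4L].$$
The function $\theta_xP$ is Lipschitz and compactly supported. We claim that almost everywhere,
$$\Big|\frac{\partial(\theta_xP)}{\partial b_x}\Big|\le\frac{152}{mN}\,(P+P^*).\tag{8}$$

Where $|b_x|=N$, the nonnegative function $\theta_xP$ vanishes, so its derivative is zero if it exists. Where $|b_x|<N$, the coordinate $b_x$ locally affects $N$ only through the third term of the maximum, so $|\partial N/\partial b_x|\le8/m$. The numerator and denominator of $\theta_x$ then have derivatives of absolute value at most 2 and 9, respectively. Hence $|\partial\theta_x/\partial b_x|\le88/(mN)$. Since $|\chi'(N)|\le2/N$ on $[L,2L]$, we also have
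$$\Big|\frac{\partial P}{\partial b_x}\Big|\le\frac8m\cdot\frac{mP+2P^*}N\le\frac{8(P+P^*)}N.$$
These two bounds and $\theta_x\le8/m$ give (8).

*Step 3: the average of $\mu$ changes little along the path.* Let
$$I(t)=\int\mu(p_t(b))P(b)\,db,\qquad\mathcal E=\sup_{t\in[0,10]}\int\mu(p_t(b))P^*(b)\,db.$$
Neither depends on the choice of $Y$. On a fixed unit interval, define
$$A(t)=\sum_{x\ne y\in Y}\int\frac{\partial T_{xy}}{\partial b_x}\,\theta_xP\,db=-\sum_{x\ne y\in Y}\int T_{xy}\,\frac{\partial(\theta_xP)}{\partial b_x}\,db.$$
The integration by parts is valid because $T_{xy}$ is locally Lipschitz and $\theta_xP$ is Lipschitz with compact support.

The first expression and (7) give $|A(t)-I(t)|=O(1/m)\,I(t)$. Differentiate the second expression in $t$, and use (6), (8), $|b|\le N$, and part 3 of Lemma A.6. This gives
$$|A'(t)|\le O(1/m^2)\int\sum_{x\ne y}w_{xy}\,(P+P^*)\,db\le O(1/m)\,\big(I(t)+\mathcal E\big).$$
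So there is an absolute constant $C_0\ge1$, independent of $\gamma$ and $L$, such that with $\varepsilon=C_0/m$,
$$|A-I|\le\varepsilon I\qquad\text{and}\qquad|A'|\le\varepsilon(I+\mathcal E).$$

Set $C=240C_0$, assume $m>C$, and take $\gamma=C/m=240\varepsilon$. Let $I^*=\max_tI(t)$. On each unit interval, any two values of $I$ differ by at most $3\varepsilon(I^*+\mathcal E)$. Thus $|I(t)-I(0)|\le30\varepsilon(I^*+\mathcal E)$ for all $t\in[0,10]$. Since $30\varepsilon\le1/2$, this implies $I^*+\mathcal E\le2(I(0)+\mathcal E)$. Therefore
$$I(0)\le I(10)+\frac\gamma4\big(I(0)+\mathcal E\big).\tag{9}$$

*Step 4: rescaling.* Since $N(b/2)\ge N(b)/2$, we have $P(b/2)\le2^{m-\gamma}(P+P^*)(b)$. As $p_{10}(b)=p_0(2b)$, a change of variables gives
$$I(10)=2^{-m}\int\mu(p_0(b))P(b/2)\,db\le2^{-\gamma}\big(I(0)+\mathcal E\big)\le\Big(1-\frac\gamma2\Big)\big(I(0)+\mathcal E\big).$$
Together with (9), this yields $I(0)\le(1-\gamma/4)(I(0)+\mathcal E)$, and hence
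$$\mathcal E\ge\frac\gamma4\,I(0).\tag{10}$$
The quantity $I(0)$ is nondecreasing in $L$, and by Lemma A.7 it is positive for large $L$. So $\mathcal E$ is bounded away from zero as $L\to\infty$.

*Step 5: from $\mathcal E$ to the size of the rewards.* Apply (7) with the constant weights $\theta_x=1/|Y|$. We may take $C_0$ to be at least the constant in (7), so the error there is at most $\mu/2$. Thus, almost everywhere,
$$\mu\le\frac2{|Y|}\sum_{x\ne y\in Y}\frac{\partial T_{xy}}{\partial b_x}.$$
Integrate over the cube $[-4L,4L]^X$, taking the integral in $b_x$ first in each term. On this cube, $|D_{xy}(p_t(b))|\le\Gamma(80L)$. So the integral of $\mu$ over the cube is at most $4(8L)^{m-1}\Gamma(80L)$. The function $P^*$ is supported in the cube and is at most $L^{\gamma-m}$. Therefore
$$\mathcal E\le4\cdot8^{m-1}\,L^{\gamma-1}\,\Gamma(80L).$$
With (10), this gives $\Gamma(80L)=\Omega(L^{1-\gamma})$. ∎

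*Proof of Theorem 3.3.* Let $m>C$, and let $f$ be nonconstant and admissible. Proposition A.8, part 3 of Lemma A.5, and the monotonicity of $\omega_f$ give $\omega_f(k)=\Omega(k^{1-C/m})$. The theorem follows from Lemma A.3. ∎
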